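# The Exact Detection Boundary for Overidentifying Restrictions with High-Dimensional Data and Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the smallest detectable violation of the exclusion restriction, including its constant, in a sparse instrumental variable model with heteroskedastic errors. Suppose that $s$ exogenous variables enter the reduced form, including $k$ of the $p_z$ instruments. The boundary for the standardized squared violation is $2\rho\,k\log p_z/n$. A jackknife test of all orders attains it with instruments of any strength, without a sparse precision matrix, and for $s$ up to $n$ divided by logarithmic factors. When $s\lesssim\sqrt n$, $\rho$ is the Ingster–Donoho–Jin constant of the Gaussian sequence model. For larger $s$, $\rho$ is determined by an extremal problem for entire functions and can be strictly larger.

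**JEL classification:** C12, C26, C55

**Keywords:** overidentification test, detection boundary, many instruments, weak instruments, heteroskedasticity.

## 1 Introduction

An instrumental variable (IV) identifies a treatment effect only if it can be excluded from the outcome equation. Overidentification tests check this requirement, and a failure to reject is informative only about violations that could have been detected. This paper determines how large a sparse violation must be for detection when both instruments and covariates may outnumber the observations.

The tests of Sargan (1958) and Hansen (1982) are designed for a fixed number of instruments. Chao et al. (2014) allow many instruments and heteroskedasticity by deleting own-observation terms from a quadratic form. Kolesár (2018) allows many covariates, provided that the total dimension $p$ is below the sample size $n$.

Fan, Guo and Mei (2022, FGM hereafter) treat sparse models with $p>n$. Their Q test has correct asymptotic size and is consistent when the squared violation $Q$ is at least of order $n^{-1/2}$. The M test in the later version of their paper (Fan et al., 2023) detects a largest coordinate of order $\sqrt{\log p_z/n}$. For a $k$-sparse violation this gives the order $k\log p_z/n$, without an optimal constant. Both results require sparsity $s=o(n^{1/3})$, an approximately sparse precision matrix, and a lower bound on instrument strength.

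**Main Results.** Write $k=p_z^{\zeta+o(1)}$ and $1+s^2/n=p_z^{\kappa+o(1)}$ with $\kappa<\zeta<1/2$, and let $\Lambda$ be a standardized version of $Q$. We identify a constant $\rho(\zeta,\kappa)$ such that the alternatives
$$\Lambda\ge 2r\,k\log p_z/n$$
can be detected with vanishing error probabilities if $r>\rho(\zeta,\kappa)$. If $r<\rho(\zeta,\kappa)$, no test does better than guessing in the worst case. For $\kappa>0$ this converse assumes at least $s^2$ candidate covariates.

The constant equals that of $p_z$ independent Gaussian observations if $\kappa=0$, and also if $k\asymp s$ and $p_z\le n^2$. It is strictly larger if $0<\kappa<\zeta<(1+\kappa)/4$.

**Our Contributions.** First, we replace the sufficient condition for power in FGM by an exact threshold, and we remove their conditions on the precision matrix and on instrument strength. Second, we show that the threshold can move once $s$ passes $\sqrt n$, because covariates can then imitate about $s^2/n$ invalid instruments. Third, we give two tools that preserve the constant. One is an out-of-sample debiasing matrix for a dense precision matrix. The other is a jackknife statistic whose first two moments are exactly those of a Gaussian experiment, whatever the heteroskedasticity or skewness of the errors.

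**Other Related Literature.** The Gaussian constant is due to Ingster (1997) and Donoho and Jin (2004). Ingster et al. (2010) and Arias-Castro et al. (2011) extend it to the global null in regression with independent or weakly correlated regressors. Our lower bound for $\kappa=0$ is essentially this classical one. Carpentier and Verzelen (2021) obtain rates for testing sparsity, using Fourier statistics whose means are bounded functions of the coefficients.

We use several further ideas from earlier work. Debiasing without a sparse precision matrix is done in sample by Javanmard and Montanari (2014). Our out-of-sample version is an approachability algorithm with an exponential potential (Cesa-Bianchi and Lugosi, 2006). Rejecting when every candidate effect is rejected goes back to Anderson and Rubin (1949), and our candidates come from a barycentric spanner (Awerbuch and Kleinberg, 2008). Our moment formula is an instance of the Poisson Fock space identity (Last and Penrose, 2011). The lower bound combines the hidden-correlation construction of Cai and Guo (2017) with duality and complex analysis in the spirit of Polyanskiy and Wu (2019).

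**Notations.** For a vector, $\|x\|_{(K)}$ is the Euclidean norm of its $K$ largest entries in absolute value. It is a norm, and $\|x\|_{(k)}\le\sqrt{k/K}\,\|x\|_{(K)}$ for $k\ge K$. For a matrix, $\|\cdot\|_2$ is the operator norm. The $j$th coordinate vector is $\iota_j$, the standard normal density is $\phi$, and $\|\xi\|_{\psi_2}=\inf\{c:\mathbb E e^{\xi^2/c^2}\le2\}$. We abbreviate "with probability approaching one" as w.p.a.1. Throughout,
$$L=\log p_z,\qquad \ell=\log(np),\qquad K=\lceil \ell^5s^2/n\rceil,\qquad \tau_n=\ell\sqrt{s/n}.$$

Section 2 constructs the test, Section 3 states the theorems, and Section 4 concludes. The Appendices contain the proofs.

## 2 Methodology

### 2.1 The Model and Problem Formulation

We observe a random sample from
$$Y_i=D_i\beta+X_i^\top\varphi+Z_i^\top\pi+e_i,\qquad D_i=X_i^\top\psi+Z_i^\top\gamma+\varepsilon_{i2},$$
with $X_i\in\mathbb R^{p_x}$, $Z_i\in\mathbb R^{p_z}$ and $p=p_x+p_z$. The null hypothesis is $\pi=0$. With $U_i=(Y_i,D_i)^\top$ and $W_i=(X_i^\top,Z_i^\top)^\top$, the reduced form is
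$$U_i=B^\top W_i+\varepsilon_i,\qquad B=\begin{pmatrix}B_x\\ \Pi\end{pmatrix},\qquad \Pi=(\Gamma,\gamma),\qquad \Gamma=\gamma\beta+\pi .$$

Let $\Sigma=\mathbb E W_iW_i^\top$, $\Omega=\Sigma^{-1}$, $J=(0,I_{p_z})$ and $\omega_j=(J\Omega J^\top)_{jj}$. For $b\in\mathbb R^2$, let $\bar\sigma^2(b)$ be the essential supremum of $\operatorname{Var}(b^\top\varepsilon_i\mid W_i)$. We measure the violation by
$$\Lambda=\inf_{b\ne0}\ \sum_{j=1}^{p_z}\frac{(\Pi b)_j^2}{\omega_j\,\bar\sigma^2(b)}.\tag{1}$$
It vanishes under the null, where $\Pi(1,-\beta)^\top=0$.

FGM use $Q=\min_c\|\Gamma-c\gamma\|_2^2$, with minimizer $\beta_R$. Put $\bar\sigma_R=\bar\sigma((1,-\beta_R)^\top)$ and $\bar\sigma_2=\bar\sigma((0,1)^\top)$. For $b=(1,-\beta_R-c)^\top$ we have $\|\Pi b\|_2^2=Q+c^2\|\gamma\|_2^2$ and $\bar\sigma(b)\le\bar\sigma_R+|c|\bar\sigma_2$. The Cauchy–Schwarz inequality therefore gives
$$\Lambda\ge\lambda_{\min}(\Sigma)\left(\frac{\bar\sigma_R^2}{Q}+\frac{\bar\sigma_2^2}{\|\gamma\|_2^2}\right)^{-1}.\tag{2}$$

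We now define the boundary. For $0\le\kappa<1/2$, let $t=\sqrt{1-\kappa}$ and
$$h(x)=\begin{cases}x^2+\kappa-\tfrac12,&|x|\le t/2,\\ \tfrac\kappa2-(t-|x|)_+^2,&|x|>t/2.\end{cases}$$
Call a pair $(G,d)$ *admissible* if $G$ is entire, $d>0$, and
$$|G(x)|\le1,\qquad |G(x+\mathrm iy)|\le\exp\{d\,(h(x)+y^2)\}\qquad\text{for all }x,y\in\mathbb R .$$
Taking the supremum over admissible pairs, set
$$E_\kappa(x)=\sup_{(G,d)}\frac{\log|G(x)|}{d},\qquad \rho(\zeta,\kappa)=\sup\{x^2:x\ge0,\ E_\kappa(x)<\kappa-\zeta\}.\tag{3}$$
The first constraint on $G$ will limit the influence of instruments that only appear invalid. The second will control the variance of the test statistic.

### 2.2 Estimation of the Scores

Split the sample into $I_1$ and $I_2$, each of size $n_1=\lfloor n/\ell\rfloor$, and a remainder $I_3$ of size $n_3$. Below, $M$ is the bound in Assumptions 1 and 2, and $C_0,C_1$ are sufficiently large constants depending on $M$.

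*Step 1: residuals.* On $I_1$, run the Lasso of $Y$ and of $D$ on $W$ with penalty $C_0\sqrt{\ell/n_1}$. Keep the $s$ largest coefficients in absolute value from each fit. Let $\widehat B_x$ be the covariate block of the result, and put $R_i=U_i-\widehat B_x^\top X_i$.

*Step 2: a debiasing matrix.* Define a finite set $\mathcal N$ of pairs of unit vectors $(u,v)\in\mathbb R^{p_z}\times\mathbb R^p$. If $K=1$, it consists of all $(\pm\iota_j,\iota_l)$. If $K>1$, then for each choice of $K$ coordinates for $u$ and $\min(3s,p)$ coordinates for $v$, it contains the product of minimal $1/4$-nets of the two unit spheres.

For a $p_z\times p$ matrix $A$ with rows $a_j^\top$, let $\mathcal F$ be the collection of losses
$$f_{u,v}(A,S)=u^\top(AS-J)v\quad((u,v)\in\mathcal N),\qquad f_j(A,S)=a_j^\top Sa_j-a_j^\top J^\top\iota_j\quad(j\le p_z).$$
Put $\eta=\{\log(n|\mathcal F|)/n_1\}^{1/2}$. Go through $I_1$ in order. At observation $i$, form probability weights $w_f\propto\exp\{\eta\sum_{i'<i}f(A_{i'},W_{i'}W_{i'}^\top)\}$, and let $A_i$ be the solution of least Frobenius norm to
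$$\min_{\|A\|_2\le M}\ \sum_{(u,v)\in\mathcal N}w_{u,v}\,u^\top Av+\frac12\sum_jw_j\|a_j\|_2^2 .\tag{4}$$
From now on $A=n_1^{-1}\sum_iA_i$, with rows $a_j^\top$.

*Step 3: candidate directions.* Let $\mathbb E_2$ denote the average over $I_2$, and put
$$|b|^2=\mathbb E_2(R_i^\top b)^2,\qquad \widehat\mu(b)=\mathbb E_2[AW_iR_i^\top b],\qquad \widehat V_j(b)=\mathbb E_2[(a_j^\top W_i)^2(R_i^\top b)^2]+\ell^{-1/2}.$$
Let $\mathcal C=\{b:|b|=1,\ \|\widehat\mu(b)\|_{(K)}\le C_1\ell\sqrt{K/n}\}$. Choose $b',b''\in\mathcal C$ to maximize $|\det(b',b'')|$, and define
$$\mathcal B=\left\{xb'+yb'':\ x,y\in\lceil\ell^2\rceil^{-1}\mathbb Z\cap[-1,1],\ |xb'+yb''|\ge\tfrac12\right\}.$$
If $\mathcal C$ is empty or $|\cdot|$ is degenerate, let $\mathcal B$ be empty. In all cases $\mathcal B$ has $O(\ell^4)$ elements.

### 2.3 The All-Orders Jackknife Test

Relabel $I_3$ as $1,\dots,n_3$. Put $n'=\lfloor n_3-n^{2/3}\rfloor$ and draw $N\sim\text{Poisson}(n')$ independently of the data. If $N>n_3$ we do not reject. This event has vanishing probability, so the proofs may treat $I_3$ as infinite.

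For $b\in\mathcal B$ and an entire function $g$, define
$$\xi_{ij}(b)=\frac{(a_j^\top W_i)(R_i^\top b)}{\{n'\widehat V_j(b)\}^{1/2}},\qquad T_j(b)=\sum_{i\le n'}\xi_{ij}(b),$$
$$\widehat S(g,b)=\sum_{j=1}^{p_z}\sum_{m=0}^Ng^{(m)}(0)\sum_{i_1<\dots<i_m\le N}\xi_{i_1j}(b)\cdots\xi_{i_mj}(b).\tag{5}$$
For $g(\theta)=\theta^2$ this is a jackknife quadratic form. In general it estimates $\sum_jg(\theta_j(b))$ without bias, where $\theta(b)$ is the mean of $T(b)$ given $I_1\cup I_2$.

Fix $r>\rho(\zeta,\kappa)$ and suppose that $\zeta>\kappa$. We use two functions. The first is
$$g_0(\theta)=\int_{|y|>t\sqrt{2L}}\phi(y-\theta)\,dy .$$
For the second, choose $x_1>0$ with $\rho(\zeta,\kappa)<x_1^2<\min(r,1)$. By Lemma A1, there are an admissible $(G,d)$ and $\delta_0>0$ such that $d^{-1}\log|G|\ge\kappa-\zeta+\delta_0$ on an open interval $I$ containing $x_1$. By compactness, there is a finite set $\mathcal L\subset\{\lambda\in\mathbb R:|\lambda|\ge1\}$ such that every $x$ with $x_1\le|x|\le3$ has $x/\lambda\in I$ for some $\lambda\in\mathcal L$. Put
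$$c_1=-\log\min(\sin x_1,\sin3),\quad \delta=\frac{\delta_0}{5+c_1},\quad m_1=\left\lfloor\frac{\delta L}2\right\rfloor,\quad m_2=\left\lfloor\frac{(1-\delta)L}{2d}\right\rfloor,$$
$$g_1(\sqrt{2L}\,z)=(\sin z)^{2m_1}\frac1{|\mathcal L|}\sum_{\lambda\in\mathcal L}\left\{G(z/\lambda)\,\overline{G(\bar z/\lambda)}\right\}^{m_2}.\tag{6}$$
Note that $\delta<1/10$. A direction $b$ is *refuted* if
$$\|T(b)\|_{(K)}>(1+2\delta)\sqrt{2KL},\quad\text{or}\quad\widehat S(g_0,b)>p_z^{\kappa+\delta},\quad\text{or}\quad\widehat S(g_1,b)>p_z^{\kappa+3\delta}.\tag{7}$$
The test $\mathcal T_n$ rejects when every $b\in\mathcal B$ is refuted. In the case $\zeta=\kappa=0$, we use only the first criterion, with any $\delta>0$ such that $1+3\delta<\sqrt r$.

**Remark 1.** The Poisson draw can be removed by rejecting when the rejection probability given the data exceeds $1/2$. By Markov's inequality, this at most doubles each error probability.

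## 3 Theoretical Justifications of the Test

Fix $M\ge2$.

**Assumption 1.** The observations are i.i.d., $\|v^\top W_i\|_{\psi_2}\le M\|v\|_2$ for all $v$, and $\lambda_{\min}(\Sigma)\ge1/M$.

**Assumption 2.** $\mathbb E(\varepsilon_i\mid W_i)=0$, $\|b^\top\varepsilon_i\|_{\psi_2}\le M\|b\|_2$ for all $b$, and the eigenvalues of $\operatorname{Var}(\varepsilon_i\mid W_i)$ lie in $[1/M,M]$.

**Assumption 3.** The matrix $B$ has at most $s$ nonzero rows, and $\Pi$ has at most $k\le s$ nonzero rows.

**Assumption 4 (Asymptotic Regime).**

(i) $s\ell^5\le n$ and $\log\ell=o(L)$.

(ii) $\log k/L\to\zeta$ and $\log(1+s^2/n)/L\to\kappa$.

(iii) Either $\kappa<\zeta<1/2$, or else $\zeta=0$ and $s^2\ell^5\le n$.

Assumptions 1 and 2 correspond to the first two assumptions of FGM. Nothing is assumed about the sparsity of $\Omega$ or the magnitudes of the entries of $B$. In particular, $\gamma$ may be zero. The second part of Assumption 4(i) holds whenever $p$ grows at most polynomially and $p_z$ at least polynomially in $n$.

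Let $\mathcal P_0$ be the set of laws satisfying Assumptions 1–3 with $\pi=0$. Let $\mathcal P_1(r)$ be the set satisfying Assumptions 1–3 with $\Lambda\ge2rkL/n$.

**Theorem 1.** *Under Assumption 4, for every $r>\rho(\zeta,\kappa)$,*
$$\sup_{P\in\mathcal P_0}P(\mathcal T_n=1)\to0\qquad\text{and}\qquad\inf_{P\in\mathcal P_1(r)}P(\mathcal T_n=1)\to1 .$$

The next theorem shows that the constant cannot be lowered.

**Theorem 2.** *Suppose that Assumption 4 holds and $k\to\infty$. If $\kappa>0$, suppose also that $p_x\ge s^2$. For $0<r<\rho(\zeta,\kappa)$,*
$$\inf_{\mathcal T}\left\{\sup_{P\in\mathcal P_0}P(\mathcal T=1)+\sup_{P\in\mathcal P_1(r)}P(\mathcal T=0)\right\}\to1,$$
*where the infimum is over all tests. This remains true if the data are known to be Gaussian and homoskedastic, with $\|\gamma\|_2^2$ equal to any prescribed sequence $\gamma_0^2\gg kL/n$.*

To evaluate the boundary, let
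$$\rho_0(\zeta)=\begin{cases}(1-\sqrt\zeta)^2,&0\le\zeta\le1/4,\\ 1/2-\zeta,&1/4<\zeta<1/2,\end{cases}$$
be the Ingster–Donoho–Jin constant.

**Proposition 1.** *We have $\rho(\zeta,0)=\rho_0(\zeta)$. For $0<\kappa<\zeta<1/2$:*

*(i) If $\zeta\ge(1+2\kappa)/4$, then $\rho(\zeta,\kappa)=\rho_0(\zeta)$.*

*(ii) If $\zeta<(1+2\kappa)/4$, then $\rho(\zeta,\kappa)\le(\sqrt{1-2\kappa}-\sqrt{\zeta-\kappa})^2$.*

*(iii) If $\zeta<(1+\kappa)/4$, then $\rho(\zeta,\kappa)\ge(\sqrt{1-\kappa}-\sqrt{\zeta-\kappa/2})^2>\rho_0(\zeta)$.*

If $k\asymp s$ and $p_z\le n^2$, then $\kappa\le(2\zeta-1/2)_+$, so the constant is $\rho_0(\zeta)$. In contrast, $\rho(0.2,0.19)$ lies between $0.331$ and $0.473$, while $\rho_0(0.2)\approx0.306$. When $\kappa=0$ or (i) applies, $G$ in (6) can be taken to be an explicit Gaussian function; see (A2).

**Remark 2 (Adaptation).** The test need not depend on $k$ or $r$. Build one test for each rational pair $(x_1,\zeta')\in(0,1)\times(\kappa,1/2)$ with $E_\kappa(x_1)>\kappa-\zeta'$, and one first-criterion test for each rational $\delta>0$. The size proof does not use $k$, and the power proof applies whenever $\zeta\ge\zeta'$ and $r>x_1^2$. Enumerate these tests and reject if any of the first $j_n$ rejects, where $j_n\to\infty$ so slowly that their sizes sum to $o(1)$. This single test satisfies Theorem 1 for all $k$ and $r$.

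**Remark 3 (Sandwich variances).** Put $\Omega_j=\Omega J^\top\iota_j$. If $\max_j\|\Omega_j\|_1=o(\sqrt n/\ell)$, Theorem 1 holds with the denominator in (1) replaced by the smaller quantity $\mathbb E[(\Omega_j^\top W_i)^2(b^\top\varepsilon_i)^2]$. Indeed, Proposition B1 gives
$$\|\Sigma^{1/2}(a_j-\Omega_j)\|_2^2\le\Omega_j^\top(J^\top\iota_j-\Sigma a_j)+C\tau_n\lesssim\tau_n\left(1+\|\Omega_j\|_1/\sqrt s\right)\to0 .$$
The second inequality treats the $s$ largest entries of $J^\top\iota_j-\Sigma a_j$ separately from the rest. The proof of Proposition B2 then applies with this variance in (B7).

**Remark 4.** The restriction $\kappa<\zeta$ is natural. The last step of the proof of Theorem 2 shows that when $p_x\ge s^2$, some violations of any size $o(s^2/n^2)$ are undetectable. So for $\kappa>\zeta$, no constant multiple of $kL/n$ suffices.

**Comparison to Existing Methods.** Suppose that $\|\gamma\|_2^2\gg kL/n$, as is true under the assumptions of FGM. By (2) and Theorem 1, power tends to one as soon as
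$$Q\ge\frac{2r\,\bar\sigma_R^2}{\lambda_{\min}(\Sigma)}\cdot\frac{k\log p_z}{n}\qquad\text{for some fixed }r>\rho(\zeta,\kappa).$$
In their regime $\kappa=0$ and $kL/n=o(n^{-1/2})$, and their Theorem 1 gives the Q test only trivial power at this scale.

The alternatives in their Theorem 2 have $\bar\sigma_R^2\lesssim1+Q/\|\gamma\|_2^2$. Hence (2) gives $\Lambda\gtrsim n^{-1/2}$, and $\mathcal T_n$ detects them all under Assumption 4. Finally, $\mathcal T_n$ has vanishing size. Rejecting when either $\mathcal T_n$ or a test of asymptotic size $\alpha$ rejects therefore preserves size $\alpha$ and attains the boundary, as in the power enhancement principle of Fan et al. (2015).

## 4 Conclusion

We have found the exact detection boundary for sparse violations of overidentifying restrictions with many instruments. An unknown treatment effect, an unknown dense covariance matrix and heteroskedasticity leave the Gaussian constant unchanged when $s\lesssim\sqrt n$. Beyond that point, covariates can raise it.

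Some limitations remain. For $0<\kappa<\zeta<(1+2\kappa)/4$ the constant is characterized by (3), but we have no closed form. Step 2 consists of convex programs of polynomial size when $s^2\ell^5\le n$, but otherwise uses exponentially many weights. The sparsity bound $s$ is an input, and we make no claim about finite-sample performance.

# Appendices

## A Analysis of the Boundary

The function $h$ is even, takes values in $[\kappa-1/2,\kappa/2]$, is strictly increasing on $[0,t]$, and is constant beyond $t$. With $q(a)=\min(a^2-1,-\kappa)$, direct maximization gives
$$h(x)=\kappa+\sup_a\{q(a)/2-(a-x)^2\}.\tag{A1}$$

Put $t_0=\sqrt{1-2\kappa}\le t$. By (A1), for $0\le a\le t_0$ the function
$$G_a(z)=\exp\{\kappa+(a^2-1)/2-(z-a)^2\}\tag{A2}$$
is admissible with $d=1$. Also $E_\kappa\le\min(h,0)$ by definition. Taking $a=\min(2x,t_0)$ gives
$$E_\kappa(x)=x^2+\kappa-\tfrac12\ \text{ on }[0,t_0/2],\qquad E_\kappa(x)\ge-(t_0-x)^2\ \text{ on }[t_0/2,t_0].\tag{A3}$$

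**Lemma A1.** *The function $E_\kappa$ is nondecreasing on $[0,\infty)$. For $x\ge0$, $E_\kappa(x)<\kappa-\zeta$ if $x^2<\rho(\zeta,\kappa)$. If $\zeta>\kappa$, then $\rho(\zeta,\kappa)<1$, and $E_\kappa(x)>\kappa-\zeta$ if $x^2>\rho(\zeta,\kappa)$.*

*Proof.* Write $\Theta(x+\mathrm iy)=h(x)+y^2$. For $|\lambda|\ge1$ we have $\Theta(z/\lambda)\le\Theta(z)$, so replacing $G$ by $G(\cdot/\lambda)$ preserves admissibility. This proves monotonicity and the first inequality. The bound $\rho<1$ follows from (A3).

For the last claim it suffices to show that $E_\kappa(x')>E_\kappa(x)$ whenever $0<x<x'$ and $E_\kappa(x)<0$. If $\kappa=0$, (A3) and monotonicity give $E_0=h$ on $[0,\infty)$, and this is clear.

Let $\kappa>0$. Put $\lambda=x'/x$, $c=\pi/(2x')$ and $v(z)=\log|\sin cz|$, so that $v(z)\le c|\operatorname{Im}z|$ and $v-\Theta$ is bounded above. We claim that $\Theta(z)-\Theta(z/\lambda)$ is bounded away from zero on $\{v>\Theta\}$.

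If not, take a sequence in this set along which the difference tends to zero. Its imaginary parts tend to zero, so its real parts have a limit point $a$ with $h(a)\le0<\kappa/2$ and $h(a)=h(a/\lambda)$. This forces $a=0$, which is impossible because $v\to-\infty$ at the origin.

Hence there is $w_0\in(0,1)$ such that $(1-w)\Theta(z/\lambda)+wv(z)\le\Theta(z)$ for all $z$ and all $0<w\le w_0$. Given an admissible $(G,d)$, choose positive integers $i,j$ with $j/(id+j)\in[w_0/2,w_0]$. The pair $(G(z/\lambda)^i\sin^j(cz),\,id+j)$ is then admissible. Evaluating it at $x'$ gives $E_\kappa(x')\ge(1-w_0/2)E_\kappa(x)>E_\kappa(x)$. ∎

*Proof of Proposition 1.* The case $\kappa=0$ follows from $E_0=h$. In case (i), $x=\sqrt{1/2-\zeta}$ lies in $[0,t_0/2]$, and the first part of (A3) applies. In case (ii), $x=t_0-\sqrt{\zeta-\kappa}$ lies in $[t_0/2,t_0]$, so $E_\kappa(x)\ge\kappa-\zeta$.

In case (iii), $w=\sqrt{\zeta-\kappa/2}$ is below $t/2$, and $h(t-w)=\kappa-\zeta$. Since $E_\kappa\le h$, we get $\rho\ge(t-w)^2$. For $\zeta\ge1/4$, strictness follows from $(t-w)^2-(1/2-\zeta)=(t-2w)^2/2$. For $\zeta<1/4$, it follows because $c\mapsto\sqrt{1-c}-\sqrt{\zeta-c/2}$ has positive derivative on $[0,\kappa]$. ∎

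## B Proofs

Assumption 4 is in force. Bounds hold for large $n$, uniformly over laws satisfying Assumptions 1–3. Constants may depend on $M$ and on the fixed tuning choices. We repeatedly use
$$\ell=p_z^{o(1)},\quad K=p_z^{\kappa+o(1)},\quad K\le k\le s,\quad \tau_n^2\le\sqrt{K/(n\ell)},\quad \tau_n\sqrt{s/K}\le\ell^{-3/2}.\tag{B1}$$

### B.1 Preliminary Propositions

**Proposition B1.** *W.p.a.1, $\|A\|_2\le M$ and*
$$\|(A\Sigma-J)v\|_{(K)}\le C\tau_n\|v\|_2\ \text{ for all $3s$-sparse }v,\qquad \max_j f_j(A,\Sigma)\le C\tau_n .$$
*Consequently $1\lesssim a_j^\top\Sigma a_j\le\omega_j+2C\tau_n$ for all $j$.*

In the next statement expectations are conditional on $I_1\cup I_2$. We write $\xi_i(b)=(\xi_{ij}(b))_j$, $\theta(b)=n'\mathbb E\xi_i(b)$ and $H(b)=n'\mathbb E\xi_i(b)\xi_i(b)^\top$.

**Proposition B2.** *W.p.a.1 the following hold.*

*(i) For all $b\in\mathcal B$, $\max_jH_{jj}(b)<1$, $\|H(b)\|_2\lesssim1$, and the variables $\sqrt{n'}\xi_{ij}(b)$ have bounded sub-exponential norms.*

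*(ii) Under $\mathcal P_0$, some $b\in\mathcal B$ has $\|\theta(b)\|_{(K)}\le\sqrt K$.*

*(iii) Under $\mathcal P_1(r)$, every $b\in\mathcal B$ has $\|\theta(b)\|_{(k)}^2\ge(2r-o(1))kL$.*

For an entire function $g$, put $\mathcal V_g(\theta)=\sum_{m\ge1}|g^{(m)}(\theta)|^2/m!$. Integration in polar coordinates gives, for $c>0$,
$$\sum_{m\ge0}\frac{|g^{(m)}(\theta)|^2c^m}{m!}=\frac1{\pi c}\int_{\mathbb C}|g(\theta+z)|^2e^{-|z|^2/c}\,d^2z .\tag{B2}$$
Call $g$ *regular* if it is entire, real on $\mathbb R$, and $\sup_z|g(z)|e^{-|z|^2/2}<\infty$.

**Proposition B3.** *If $g$ is regular and $\max_jH_{jj}(b)<1$, then conditionally on $I_1\cup I_2$,*
$$\mathbb E\widehat S(g,b)=\sum_jg(\theta_j(b)),\qquad\operatorname{Var}\widehat S(g,b)\le\|H(b)\|_2\sum_j\mathcal V_g(\theta_j(b)).$$

**Proposition B4.** *Let $\zeta>\kappa$. The functions $g_0,g_1$ are regular and map $\mathbb R$ into $[0,1]$. For real $\theta$:*

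*(i) If $|\theta|\le1$, then $g_0(\theta)\le p_z^{\kappa-1+o(1)}$ and $g_1(\theta)\le1/p_z$.*

*(ii) If $x_1\le|\theta|/\sqrt{2L}\le3$, then $g_1(\theta)\ge p_z^{\kappa-\zeta+4\delta}$.*

*(iii) $\mathcal V_{g_0}(\theta)\le g_0(\theta)$ and $\mathcal V_{g_1}(\theta)\le p_z^{\kappa+3\delta}g_0(\theta)$.*

**Proposition B5.** *Let $x_*>0$ satisfy $E_\kappa(x_*)<\kappa-\zeta$, and put $\theta_*=x_*\sqrt{2L}$. Let $k'=p_z^{\zeta+o(1)}$, $K'=p_z^{\kappa+o(1)}$ and $w(y)=p_z\phi(y)+K'/(1+y^4)$. For large $n$ there is a finitely supported signed measure $\nu$ such that*
$$\int(1+\theta^2)\,d|\nu|(\theta)\le K',\qquad\int\frac{\{k'\phi(y-\theta_*)-(\phi*\nu)(y)\}^2}{w(y)}\,dy\le L^{-2}.$$

### B.2 Proofs of Theorems in Section 3

#### B.2.1 Proof of Theorem 1

Condition on $I_1\cup I_2$, on the event of Proposition B2. Fix $b\in\mathcal B$ and drop it from the notation. By part (i) of that proposition,
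$$\log\mathbb Ee^{\lambda(T_j-\theta_j)}\le\tfrac12\lambda^2(1+C|\lambda|/\sqrt n)\qquad\text{for }|\lambda|\le c\sqrt n .$$
Since $L=o(n)$, for each fixed $y>0$,
$$\Pr(|T_j-\theta_j|>y\sqrt{2L})\le p_z^{-y^2+o(1)}.\tag{B3}$$
A union bound shows that, except with probability $p_z^{-\delta}$,
$$\|T-\theta\|_{(K)}\le(1+\delta)\sqrt{2KL}.\tag{B4}$$
When $\zeta>\kappa$, write $S_i=\sum_jg_i(\theta_j)$. Propositions B3 and B4 give
$$\mathbb E\widehat S(g_i)=S_i,\qquad\operatorname{Var}\widehat S(g_0)\lesssim S_0,\qquad\operatorname{Var}\widehat S(g_1)\lesssim p_z^{\kappa+3\delta}S_0.\tag{B5}$$

*Step I. Size.* Take $b$ from Proposition B2(ii). On (B4), the first criterion in (7) fails. Fewer than $K$ coordinates of $\theta$ exceed one in absolute value, so Proposition B4(i) gives $S_0,S_1\le p_z^{\kappa+o(1)}$. By (B5) and Chebyshev's inequality, the other two criteria fail w.p.a.1. Thus $b$ is not refuted.

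*Step II. Power.* Since $|\mathcal B|=p_z^{o(1)}$, it suffices to refute each $b$ except with probability $p_z^{-c}$ for a fixed $c>0$.

If $\zeta=0$, then $K=1$. By Proposition B2(iii), some $j$ has $|\theta_j|>(1+3\delta)\sqrt{2L}$. Apply (B3) to this coordinate with $y=\delta$.

Now let $\zeta>\kappa$. If $\|\theta\|_{(K)}>3\sqrt{2KL}$, the first criterion holds on (B4). If $S_0\ge2p_z^{\kappa+\delta}$, the second holds except with probability $O(1/S_0)$, by (B5).

Suppose that neither inequality holds. The $K$ largest coordinates contribute at most $18KL=o(kL)$ to $\|\theta\|_{(k)}^2$, and all others are at most $3\sqrt{2L}$ in absolute value. Let $k_1$ count the coordinates with $x_1\le|\theta_j|/\sqrt{2L}\le3$. Proposition B2(iii) gives
$$(r-o(1))k\le9K+9k_1+x_1^2k,$$
so $k_1\gtrsim k$. By Proposition B4(ii), $S_1\ge p_z^{\kappa+4\delta-o(1)}$, while $\operatorname{Var}\widehat S(g_1)\lesssim p_z^{2\kappa+4\delta}$. The third criterion therefore holds except with probability $p_z^{-4\delta+o(1)}$. ∎

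#### B.2.2 Proof of Theorem 2

*Step I. Two priors in a sequence model.* Choose $x_*>0$ with $r<x_*^2<\rho$, and $c\in(r/x_*^2,1)$. Put $k'=ck$. Put $K'=1/L$ if $\kappa=0$, and $K'=s^2/(nL)$ if $\kappa>0$. In both cases $K'=o(k)$. By Lemma A1, Proposition B5 supplies a measure $\nu=\nu_+-\nu_-$.

Let $p'=p_z-1$ and $\bar\nu(d\theta)=K'(1+\theta^4)^{-1}d\theta$. With $\boldsymbol\delta$ denoting a point mass, define
$$\nu_0=\nu_++\bar\nu,\qquad\nu_1=k'\boldsymbol\delta_{\theta_*}+\nu_-+\bar\nu,\qquad F_i=\left(1-\frac{\nu_i(\mathbb R)}{p'}\right)\boldsymbol\delta_0+\frac{\nu_i}{p'}.$$
The densities $f_i=\phi*F_i$ satisfy $p'f_0\gtrsim w$ and
$$p'(f_1-f_0)=k'\phi(\cdot-\theta_*)-\phi*\nu+O(k)\phi .$$
Hence $p'\chi^2(f_1,f_0)\lesssim L^{-2}+k^2/p_z\to0$. So the two mixtures of $N(\theta,I_{p'})$ with $\theta\sim F_i^{\otimes p'}$ have total variation distance $o(1)$.

By the inequalities of Chebyshev and Markov, the following hold w.p.a.1.

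- Under $F_1^{\otimes p'}$, $\theta$ has at most $k-1$ nonzero entries, $\|\theta\|_2^2\ge(2cx_*^2-o(1))kL$, and $\|\theta\|_2^2=o(n)$.
- Under $F_0^{\otimes p'}$, $\theta=0$ if $\kappa=0$, and $\|\theta\|_2^2\le s^2/(n\sqrt L)$ if $\kappa>0$.

*Step II. Embedding in the IV model.* Put $n_*=n+n^{2/3}$ and $\vartheta=(\theta^\top,0)^\top/\sqrt{n_*}$. Let $P_\vartheta$ be the law with
$$Y_i\sim N(0,1),\quad Z_i=\vartheta Y_i+N(0,I),\quad X_i\sim N(0,I),\quad D_i=\gamma_0Z_{ip_z}+N(0,1),$$
where the four normal terms are independent.

Given $Y=(Y_i)_{i\le n}$, the first $p'$ coordinates of $\sum_iZ_iY_i/\|Y\|_2$ are sufficient. Their law is $N(\theta\|Y\|_2/\sqrt{n_*},I)$. W.p.a.1 $\|Y\|_2^2\le n_*$, and this law is then obtained from $N(\theta,I)$ by scaling and adding independent noise. The two mixtures of $P_\vartheta^{\otimes n}$ therefore have distance $o(1)$.

Under $P_\vartheta$ we have $\Gamma=\vartheta/(1+\|\vartheta\|_2^2)$, which is orthogonal to $\gamma=\gamma_0\iota_{p_z}$. When $\|\vartheta\|_2\to0$, both $\Sigma$ and the error covariance matrix tend to the identity in operator norm. Thus $\Lambda=(1+o(1))\min(\|\vartheta\|_2^2,\gamma_0^2)$, and $P_\vartheta\in\mathcal P_1(r)$ w.p.a.1 under $F_1^{\otimes p'}$. Since $P_0\in\mathcal P_0$, the theorem follows for $\kappa=0$.

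*Step III. Imitation by covariates.* Let $\kappa>0$. It remains to approximate $P_\vartheta^{\otimes n}$ by a mixture of null laws, uniformly over $0<\|\vartheta\|_2\le s/(nL^{1/4})$.

Draw a uniform subset $S\subset\{1,\dots,p_x\}$ of size $s-1$, and put $v=\{\|\vartheta\|_2/(s-1)\}^{1/2}\mathbf 1_S$. Let $P_{\vartheta,S}$ keep the law of $(Y_i,Z_i,D_i)$ and set
$$X_i=v\left(Y_i+\vartheta^\top Z_i/\|\vartheta\|_2\right)+N(0,I).$$
Up to a constant, minus twice the log density of $(Y_i,Z_i,X_i)$ is
$$y^2+\|z-\vartheta y\|_2^2+\left\|x-v\left(y+\vartheta^\top z/\|\vartheta\|_2\right)\right\|_2^2 .$$
Because $\|v\|_2^2=\|\vartheta\|_2$, the terms in $y\,\vartheta^\top z$ cancel. So $\mathbb E(Y_i\mid W_i)$ is a multiple of $v^\top X_i$, and the law has $\beta=0$, $\pi=0$ and $s$ nonzero rows in $B$. Again $\Sigma$ and the error covariance matrix tend to the identity. Hence $P_{\vartheta,S}\in\mathcal P_0$.

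Condition on all $(Y_i,Z_i,D_i)$. W.p.a.1, $\sum_i(Y_i+\vartheta^\top Z_i/\|\vartheta\|_2)^2\le3n$. On this event, with $S'$ an independent copy of $S$, the divergence of the mixture over $S$ from $P_\vartheta^{\otimes n}$ satisfies
$$1+\chi^2\le\mathbb E\exp\left(6L^{-1/4}|S\cap S'|\right)\le\exp\left\{\frac{s^2}{p_x}\left(e^{6L^{-1/4}}-1\right)\right\}\to1 .$$
The second inequality uses that a hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). A mixture over $\mathcal P_0$ and a mixture over $\mathcal P_1(r)$ thus have total variation distance $o(1)$. ∎

### B.3 Proofs of Preliminary Propositions

#### B.3.1 Proof of Proposition B1

*Step I. The solution of (4) has nonpositive weighted loss at the unknown $\Sigma$.* The gradient of the objective at $A_i$ is
$$\nabla=\sum w_{u,v}\,uv^\top+\operatorname{diag}(w_j)A_i,\qquad\text{and}\qquad\sum_fw_ff(A_i,\Sigma)=\langle\nabla,A_i\Sigma-J\rangle,$$
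where $\langle\cdot,\cdot\rangle$ is the trace inner product. Write a singular value decomposition $\nabla=\sum_ld_lx_ly_l^\top$ with $d_l>0$.

By convexity, $A_i$ minimizes $\langle\nabla,\cdot\rangle$ over the operator norm ball of radius $M$. Hence $x_l^\top A_iy_l=-M$, and so $A_i^\top x_l=-My_l$, for every $l$. Since $\lambda_{\min}(\Sigma)\ge1/M$ and $\|J\|_2=1$,
$$\sum_fw_ff(A_i,\Sigma)=\sum_ld_l\left(-My_l^\top\Sigma y_l-x_l^\top Jy_l\right)\le0 .$$

*Step II. Averaging.* Given the past, $\Xi_{if}=f(A_i,W_iW_i^\top)$ has mean $f(A_i,\Sigma)$ and bounded sub-exponential norm. Also $\log(n|\mathcal F|)$ is $O(\ell)$ if $K=1$ and $O(s\ell)$ otherwise, so $\eta\lesssim\tau_n\to0$. Therefore
$$\mathbb E(e^{\eta\Xi_{if}}\mid\text{past})\le1+\eta f(A_i,\Sigma)+C\eta^2 .$$
By Step I and the definition of the weights, $\sum_f\exp(\eta\sum_i\Xi_{if})$ has expectation at most $|\mathcal F|e^{C\eta^2n_1}$. The same bound holds for $\sum_f\exp(\eta\sum_i\{f(A_i,\Sigma)-\Xi_{if}\})$, whose exponents are martingales.

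Markov's inequality now gives $\max_fn_1^{-1}\sum_if(A_i,\Sigma)\lesssim\eta$ with probability at least $1-2/n$. Each $f(\cdot,\Sigma)$ is convex, so $\max_ff(A,\Sigma)\lesssim\eta$.

If $K>1$, the first displayed bound of the proposition follows because an operator norm is at most twice its maximum over $1/4$-nets. If $K=1$, it follows from $\|v\|_1\le\sqrt{3s}\|v\|_2$ and $\eta\lesssim\ell/\sqrt n$.

Finally, $a_j^\top J^\top\iota_j\le(a_j^\top\Sigma a_j+\omega_j)/2$ yields the upper bound on $a_j^\top\Sigma a_j$. Taking $v=J^\top\iota_j$ gives $a_j^\top\Sigma J^\top\iota_j=1+o(1)$, and Cauchy–Schwarz yields the lower bound. ∎

#### B.3.2 Proof of Proposition B2

*Step I. Preliminary estimates.* We use the standard Lasso bound. Under Assumption 1 and $s\log p=o(n_1)$, the restricted eigenvalue of order $s$ is bounded away from zero w.p.a.1 (Rudelson and Zhou, 2013). If the penalty exceeds a fixed multiple of the maximal score, the $\ell_2$ error is then at most a constant times $\sqrt s$ times the penalty (Bickel et al., 2009, proof of Theorem 7.2). Bernstein's inequality verifies the score condition. Keeping the $s$ largest coefficients at most doubles the error, so $\|\widehat B_x-B_x\|_2\lesssim\tau_n$ w.p.a.1.

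Condition on $I_1$, on this event and that of Proposition B1. We have $R_i=\varepsilon_i+\Delta^\top W_i$, where $\Delta$ stacks $B_x-\widehat B_x$ on $\Pi$ and has at most $3s$ nonzero rows. Put
$$\mu(b)=A\Sigma\Delta b,\qquad V_j(b)=\mathbb E[(a_j^\top W_i)^2(R_i^\top b)^2].$$
Both $\{\mathbb E(R_i^\top b)^2\}^{1/2}$ and $\|R_i^\top b\|_{\psi_2}$ are of order $\|b\|_2+\|\Delta b\|_2$. Apply Bernstein's inequality on $I_2$, in a basis of $\mathbb R^2$ that is orthonormal for $\mathbb E(R_i^\top b)^2$. W.p.a.1, for all $b$ and $j$,
$$|b|\asymp\|b\|_2+\|\Delta b\|_2,\quad\|\widehat\mu(b)-\mu(b)\|_\infty\lesssim\frac{\ell|b|}{\sqrt n},\quad|\widehat V_j(b)-\ell^{-1/2}-V_j(b)|\lesssim\frac{|b|^2}{\ell}.\tag{B6}$$
For the last bound, first truncate the products of four sub-Gaussian variables at $C\ell^2$. W.p.a.1 this changes no observation, and it changes the means by $O(1/n)$. The deviation is then $O(\sqrt{\ell/n_1}+\ell^3/n_1)=O(1/\ell)$.

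*Step II. Directions in $\mathcal B$.* The definition of $\mathcal C$ and (B6) give
$$\|\mu(xb'+yb'')\|_{(K)}\lesssim(|x|+|y|)\,\ell\sqrt{K/n}.$$
Let $b\in\mathcal B$, so that $|b|\asymp1$. Since $\mu(b)-\Pi b=(A\Sigma-J)\Delta b$,
$$\|\mu(b)-\Pi b\|_{(K)}\lesssim\tau_n(\|\Pi b\|_2+\tau_n).$$
The vector $\Pi b$ is $s$-sparse, so (B1) gives
$$\|\Pi b\|_2\le\sqrt{s/K}\,\|\Pi b\|_{(K)}\lesssim\tau_n+\ell^{-3/2}(\|\Pi b\|_2+\tau_n).$$
It follows that $\|\Delta b\|_2\lesssim\tau_n$, $\|b\|_2\asymp1$ and $\|\mu(b)-\Pi b\|_{(K)}\lesssim\sqrt{K/(n\ell)}$.

Moreover $V_j(b)=\mathbb E[(a_j^\top W_i)^2(b^\top\varepsilon_i)^2]+O(\tau_n^2)$. Proposition B1, Assumption 2 and (B6) imply
$$1\lesssim V_j(b)<\widehat V_j(b)\le(1+o(1))\,\omega_j\bar\sigma^2(b).\tag{B7}$$
Thus $H_{jj}=V_j/\widehat V_j<1$. For a unit vector $u$, the variable $\sqrt{n'}u^\top\xi_i(b)$ is a product of two variables with bounded $\psi_2$ norms, because $\|A\|_2\le M$. This proves (i).

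Next, $\theta_j(b)=\sqrt{n'}\mu_j(b)/\widehat V_j(b)^{1/2}$ and $n'/n\to1$. As $\Pi b$ is $k$-sparse, (1) and (B7) give
$$\|\theta(b)\|_{(k)}\ge(1-o(1))\sqrt{n\Lambda}-C\sqrt{k/\ell}.$$
This proves (iii).

*Step III. The null.* Choose $b_0\propto(1,-\beta)^\top$ with $|b_0|=1$. Then $\Pi b_0=0$, so $\|\mu(b_0)\|_{(K)}\lesssim\tau_n^2$. By (B6), $b_0\in\mathcal C$ if $C_1$ is large enough.

Cramer's rule and maximality of the determinant give $b_0=xb'+yb''$ with $|x|,|y|\le1$. This also holds when the maximal determinant is zero, since then $b_0=\pm b'$. Rounding $x$ and $y$ to the grid produces $b\in\mathcal B$ with $\|\mu(b-b_0)\|_{(K)}\lesssim\ell^{-1}\sqrt{K/n}$. Hence $\|\theta(b)\|_{(K)}\lesssim\sqrt{K/\ell}$, which proves (ii). ∎

#### B.3.3 Proof of Proposition B3

Write $\widehat g_j$ for the $j$th summand in (5). Averaging over the Poisson variable gives
$$\mathbb E\prod_{i\le N}(1+a\xi_{ij})(1+a'\xi_{il})=\exp(a\theta_j+a'\theta_l+aa'H_{jl}).$$
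The expectation stays finite when all terms are replaced by their absolute values, so we may compare coefficients of $a$ and $a'$. For polynomials $g$ and $f$, this yields
$$\mathbb E\,\widehat g_j\widehat f_l=\sum_{m\ge0}g^{(m)}(\theta_j)f^{(m)}(\theta_l)\frac{H_{jl}^m}{m!}.\tag{B8}$$

Let $g$ be regular, and choose $\max_jH_{jj}<c<c'<1$. By Cauchy's estimates, its Taylor polynomials at zero are all bounded by one multiple of $\exp\{|z|^2/(2c')\}$. By dominated convergence they converge to $g$ in the norm (B2) at each $\theta_j$. By (B8), the corresponding estimators are Cauchy in mean square, and they equal $\widehat g_j$ once the degree reaches $N$. So (B8) extends to regular functions.

Taking $f=1$ gives the mean. With $d_m=(g^{(m)}(\theta_j))_j$, the variance is $\sum_{m\ge1}d_m^\top H^{\circ m}d_m/m!$, where $H^{\circ m}$ is the entrywise power. The matrix $H$ is positive semidefinite with diagonal at most one, so the Schur product theorem gives $\|H^{\circ m}\|_2\le\|H\|_2$. ∎

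#### B.3.4 Proof of Proposition B4

We have $|g_0(z)|\le e^{(\operatorname{Im}z)^2/2}$, so $g_0$ is regular. By the Hermite expansion, $\mathcal V_{g_0}(\theta)$ is the variance of an indicator with mean $g_0(\theta)$. The normal tail bounds give, uniformly in real $x$,
$$g_0(x\sqrt{2L})=p_z^{-(t-|x|)_+^2+o(1)}.\tag{B9}$$
This proves all claims about $g_0$.

On $\mathbb R$, the summands in (6) are $|G(x/\lambda)|^{2m_2}\in[0,1]$. For $|\theta|\le1$ the sine factor is at most $(2L)^{-m_1}\le1/p_z$. For $x_1\le|x|\le3$, the sine factor is at least $p_z^{-c_1\delta}$, and one summand is at least $p_z^{\kappa-\zeta+\delta_0}$. Since $\delta_0-c_1\delta=5\delta$ and $|\mathcal L|$ is fixed, (i) and (ii) follow.

For (iii), use admissibility, $h\ge-1/2$, $|\sin z|\le e^{|\operatorname{Im}z|}$ and $|y|\le(1+y^2)/2$. Uniformly in $x'$ and $y$,
$$|g_1(\sqrt{2L}(x'+\mathrm iy))|\le p_z^{\,h(x')+(1-\delta/2)y^2+\delta+o(1)}.$$
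In particular $g_1$ is regular. Applying (B2) with $c=1$ and integrating over $y$ gives
$$\mathcal V_{g_1}(x\sqrt{2L})\le p_z^{2\delta+o(1)}\int p_z^{\,2h(x')-2(x'-x)^2}dx' .$$
By (A1) and the inequality $2(a-x')^2+2(x'-x)^2\ge(a-x)^2$,
$$2h(x')-2(x'-x)^2\le2\kappa+\sup_a\{q(a)-(a-x)^2\}=\kappa-(t-|x|)_+^2 .$$
The range $|x'-x|>2$ contributes $O(p_z^{-7})$ to the integral. The integral is therefore $O(p_z^{\kappa-(t-|x|)_+^2})$, and (B9) completes the proof. ∎

#### B.3.5 Proof of Proposition B5

Suppose that the claim fails along a subsequence. Then $k'\phi(\cdot-\theta_*)$ has distance at least $1/L$, in the Hilbert space with weight $1/w$, from the convex set of permitted mixtures $\phi*\nu$.

By separation, there is a real function $f$ with $\int f^2w=1$ such that $\int f\{k'\phi(\cdot-\theta_*)-\phi*\nu\}\ge1/L$ for every permitted $\nu$. The function $g=f*\phi$ is entire. Taking $\nu=\pm K'(1+\theta^2)^{-1}\boldsymbol\delta_\theta$ gives
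$$k'g(\theta_*)\ge\frac1L+\frac{K'|g(\theta)|}{1+\theta^2}\qquad(\theta\in\mathbb R).$$
Multiply $f$ and $g$ by $K'/\{k'g(\theta_*)\}$. We then have
$$g(\theta_*)=K'/k',\qquad|g(\theta)|\le1+\theta^2\ \text{ on }\mathbb R,\qquad\int f^2w\le(K'L)^2 .$$

Uniformly in $a$, we have $1/w(a\sqrt{2L})\le(1+a^4)p_z^{q(a)+o(1)}$. Cauchy–Schwarz gives
$$|g(\sqrt{2L}(x+\mathrm iy))|^2\le p_z^{2\kappa+2y^2+o(1)}\int(1+a^4)\,p_z^{\,q(a)-2(a-x)^2}da\le(1+x^4)\,p_z^{\,2h(x)+2y^2+o(1)}.$$
The last step uses (A1) on $|a-x|\le2$. The remaining range contributes $O((1+x^4)p_z^{-7})$ to the integral.

Fix $\epsilon>0$ and define
$$G(z)=p_z^{-\epsilon}\,g(\sqrt{2L}\,z)\exp\{-\epsilon L(z-x_*)^2\}.$$
The Gaussian factor absorbs the polynomial in $x$. For large $n$, $|G|\le1$ on $\mathbb R$, and since $h\ge-1/2$,
$$|G(x+\mathrm iy)|\le p_z^{\,h(x)+(1+\epsilon)y^2-\epsilon+o(1)}\le p_z^{(1+\epsilon)(h(x)+y^2)}.$$
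Thus $(G,(1+\epsilon)L)$ is admissible. Evaluating it at $x_*$ gives
$$E_\kappa(x_*)\ge\frac{\kappa-\zeta-\epsilon+o(1)}{1+\epsilon}.$$
Letting $n\to\infty$ and then $\epsilon\to0$ contradicts $E_\kappa(x_*)<\kappa-\zeta$. ∎
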